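# The label complexity of stratified fairness auditing with unlabeled data

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can satisfy a fairness criterion overall and violate it among people who share the same covariates. We ask how many labels are needed to detect such violations across $k$ strata when unlabeled records are also available. For a general class of algebraic criteria, we determine the answer up to constants, for every unlabeled sample size and every sufficiently small disparity. With abundant unlabeled data and a fixed disparity, it is $k^{1-1/(2d)}$, where $d$ is the degree of the criterion in the label-dependent probabilities. Predictive parity thus requires $k^{1/2}$ labels, equal opportunity $k^{3/4}$, balanced accuracy parity $k^{5/6}$, and average odds parity $k^{7/8}$. Each rate is polynomially smaller than the optimal supervised rate. We also classify all 127 combinations of seven standard criteria. Exactly 18 require $k^{3/4}$ labels rather than $k^{1/2}$, and these are the ones that admit a Simpson's paradox invisible in unlabeled data.

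## 1 Introduction

In biomedical fairness audits, predictions are cheap and outcomes must be annotated by experts. Gao and Gronsbell (2025) developed a semi-supervised (SS) method for this setting, Infairness, which covers seven fairness criteria. It imputes outcomes from the prediction and from auxiliary covariates such as age, sex and insurance type. The resulting savings in labels are constant factors.

The auxiliary covariates raise a further question. A model might favor one group among younger patients and the other among older patients, so that the disparities cancel. An auditor may therefore want to know whether a criterion holds *within* every level of the covariates. Crossing a few covariates can produce more strata than there are labels. How much can unlabeled data help then, and does the answer depend on the criterion?

We show that the savings are polynomial in the number of strata, with an exponent that can be read from the formula for the metric. Two consequences are unexpected. First, Gao and Gronsbell observe that an uninformative prediction yields SS gains for equal opportunity and none for predictive parity. In a stratified audit the two criteria have the same supervised cost, but predictive parity gains far more. Second, auditing two criteria together can be polynomially cheaper than auditing either alone.

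Section 2 discusses earlier work and Section 3 formulates the problem. Section 4 describes the test, Section 5 states the results, and Section 6 gives an example. Section 7 discusses limitations. Proofs are in the Supplementary Material.

## 2 Related literature

### 2.1 Semi-supervised inference

SS evaluation of classifiers has concentrated on the asymptotic variance of performance estimates (Gronsbell and Cai, 2018; Gao and Gronsbell, 2025; Zou et al., 2026). Unlabeled data are also used to implement model-X tests of conditional independence (Candès et al., 2018; Zhang et al., 2026). There the conditioning variables are observed without labels. Equal opportunity conditions on the missing outcome itself, and F1 or balanced accuracy parity is not a conditional independence statement.

### 2.2 Distribution testing

The closest result is due to Canonne et al. (2018). They showed that testing conditional independence of two binary variables given $k$ strata, from fully observed data, has sample complexity of order
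$$\max\{k^{1/2}\varepsilon^{-2},\ \min(k^{7/8}\varepsilon^{-1},\,k^{6/7}\varepsilon^{-8/7})\}.$$
Kim et al. (2023) and Seyfried et al. (2025) develop this theory further, also with fully observed data. The displayed rate is the case of our Theorem 1 with total degree two and no unlabeled records. Our contribution is the law for general degrees and the classification of fairness criteria that follows from it.

We borrow several techniques. Unbiased estimation of a squared polynomial, masking light strata with heavy ones, and matching moments along a line follow Canonne et al. (2018). Normalizing by counts from an independent sample follows Diakonikolas and Kane (2016), and random sign perturbations follow Paninski (2008). Duality between polynomials and moment-matched priors is used by Lepski et al. (1999). The main new step is an algebraic construction of priors matched in the total degree and the label degree at once (Lemma S2).

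### 2.3 Group fairness methods

Cherian and Candès (2024) give simultaneous inference over subgroups. Monteiro Paes et al. (2023) obtain $\sqrt k$ rates for audits of $k$ groups, and rates free of $k$ when two records can be requested from any group. Their auditor sets the group sampling weights and, for equal opportunity, samples conditionally on the outcome. Unlabeled data do not provide that access.

## 3 Preliminaries

### 3.1 Problem set-up

A record consists of a stratum $W\in\{1,\dots,k\}$, a protected attribute $A\in\{0,1\}$, a prediction $S\in[0,1]$ and an outcome $Y\in\{0,1\}$. The classification is $D=I(S\ge c)$ for a fixed $c\in(0,1)$. We observe $n\geq1$ labeled records and $N\ge0$ records without $Y$, all independent and from the same population. Put
$$M=n+N,\qquad L=\min(k,M).$$

The masses $p_w=\Pr(W=w)$ are arbitrary and unknown. The *profile* $\theta_w$ of stratum $w$ is the law of $(A,S,Y)$ given $W=w$. We assume that every profile is *admissible*: each of the eight values of $(A,D,Y)$ has probability greater than a fixed $\eta\in(0,1/20]$.

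For a given profile, let
$$s_a=\Pr(A=a),\qquad q_a=\Pr(A=a,D=1),$$
$$\pi_a=\Pr(A=a,Y=1),\qquad t_a=\Pr(A=a,D=Y=1),\qquad b_a=E\{(Y-S)^2I(A=a)\}.$$
The coordinates $s_a,q_a$ can be estimated without labels. We call $\pi_a,t_a,b_a$ the *label coordinates*.

### 3.2 Parameter of interest

A criterion is specified by a gap $g(\theta)\ge0$, and a profile is *fair* if $g(\theta)=0$. For a metric $\mathcal M$, the gap is $|\Delta_{\mathcal M}|=|\mathcal M_0-\mathcal M_1|$. For a set of metrics, it is the largest of their gaps. An *audit* is a test of
$$H_0:\ g(\theta_w)=0\text{ for all }w\qquad\text{against}\qquad H_1:\ \sum_wp_w\,g(\theta_w)\ge\varepsilon$$
whose two error probabilities are uniformly at most $1/3$. Any other fixed error level follows by repetition.

Table 1 writes each metric as $\mathrm{Num}/\mathrm{Den}$. Parity means that the homogeneous polynomial
$$P=\mathrm{Num}_0\,\mathrm{Den}_1-\mathrm{Num}_1\,\mathrm{Den}_0$$
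vanishes. Let $e$ be its total degree and $d$ its *label degree*, the degree in the label coordinates. For equal opportunity, $P=t_0\pi_1-t_1\pi_0$ and $d=2$. For predictive parity, $P=t_0q_1-t_1q_0$ and $d=1$.

**Table 1. Degrees and optimal numbers of labels at fixed small $\varepsilon$.** Group subscripts are omitted. The first seven metrics are those of Gao and Gronsbell (2025).

| Metric | Num/Den | $(d,e)$ | $N=0$ | $N\ge k/\varepsilon$ |
|---|---|---|---|---|
| Positive predictive value (PPV) | $t/q$ | $(1,2)$ | $k^{6/7}$ | $k^{1/2}$ |
| Negative predictive value (NPV) | $(s-q-\pi+t)/(s-q)$ | $(1,2)$ | $k^{6/7}$ | $k^{1/2}$ |
| Accuracy (ACC) | $(s-q-\pi+2t)/s$ | $(1,2)$ | $k^{6/7}$ | $k^{1/2}$ |
| Brier score (BS) | $b/s$ | $(1,2)$ | $k^{6/7}$ | $k^{1/2}$ |
| True positive rate (TPR) | $t/\pi$ | $(2,2)$ | $k^{6/7}$ | $k^{3/4}$ |
| False positive rate (FPR) | $(q-t)/(s-\pi)$ | $(2,2)$ | $k^{6/7}$ | $k^{3/4}$ |
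| F1 score | $2t/(q+\pi)$ | $(2,2)$ | $k^{6/7}$ | $k^{3/4}$ |
| Balanced accuracy, as TPR $-$ FPR | $(st-q\pi)/\{\pi(s-\pi)\}$ | $(3,4)$ | $k^{14/15}$ | $k^{5/6}$ |
| Average odds, as TPR $+$ FPR | $\{(s-2\pi)t+q\pi\}/\{\pi(s-\pi)\}$ | $(4,4)$ | $k^{14/15}$ | $k^{7/8}$ |

## 4 Methods

When $n\ll k$, most strata contain no labels, so their disparities cannot be estimated individually. We instead pool unbiased estimates of $p_w^{2e}P(\theta_w)^2$, using labels only for the factors that need them.

Set $\nu=n/(100e)$ and $m=M/(100e)$. Form disjoint subsamples with independent Poisson sizes: $2d$ labeled subsamples of mean size $\nu$, and $2(e-d)+1$ subsamples of mean size $m$ from the remaining records. If the records run out, do not reject. By Markov's inequality, this has probability at most $0.05$.

Each coordinate is the expectation of a function with values in $[0,1]$. Sum that function over a subsample's records in stratum $w$ and divide by the subsample's mean size. The result is unbiased for $p_w$ times the coordinate.

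Take $d$ labeled subsamples and $e-d$ of the others. In each monomial of $P$, estimate the $e$ factors from these $e$ distinct subsamples, assigning label coordinates to labeled ones. This gives a statistic $G_w$ with mean $p_w^eP(\theta_w)$. Another $e$ subsamples give an independent copy $G'_w$.

Finally, let $X_w$ count stratum $w$ in the last subsample and put $\hat p_w=(X_w+1)/m$. Define
$$T=\sum_w\frac{G_wG'_w}{\sigma(\hat p_w)},\qquad \sigma(p)=\frac{p^e}{\nu}\Big(p+\frac1\nu\Big)^{d-1}\Big(p+\frac1m\Big)^{e-d}.$$
We reject if $T>C_0\sqrt L$, where $C_0$ depends only on the criterion. If the criterion involves several polynomials, we reject when any of their statistics does. The test does not use $\varepsilon$.

## 5 Theoretical results

Throughout, $k\ge k_0$ and $0<\varepsilon\le\varepsilon_0$. These constants, the constants $C,c_0>0$, and those implicit in $\lesssim$ do not depend on $n,N,k$ or $\varepsilon$. Define
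$$R_1=\frac{\sqrt k}{\varepsilon^2},\qquad R_2=\frac{k^{1-1/(2d)}}{\varepsilon},\qquad R_3=\left(\frac{k^{2e-1}\sqrt L}{M^{2e-d}\,\varepsilon^{2e}}\right)^{1/d}.$$

**Theorem 1 (Label complexity).** *Suppose the criterion satisfies Conditions 1 and 2 of Section S1 with degrees $(d,e)$, as every row of Table 1 does. The test of Section 4 is an audit if $n\ge C\max(R_1,R_2,R_3)$. No audit exists if $n\le c_0\max(R_1,R_2,R_3)$.*

The conditions say that $|P|$ is comparable to the gap and exclude degeneracies such as a reducible $P$. The term $R_2$ has a simple interpretation. Estimating $P^2$ requires $2d$ labels from a single stratum, and $R_2$ is the sample size at which this first happens among $k$ strata of total mass $\varepsilon$.

**Corollary 1 (Supervised and SS audits).** *If $N\ge k/\varepsilon$, the optimal number of labels is of order*
$$\sqrt k/\varepsilon^2+k^{1-1/(2d)}/\varepsilon.$$
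*If $N=0$ and $\varepsilon$ is fixed, it is of order $k^{1-1/(4e-1)}$.*

Indeed, $R_3\le R_2$ in the first case, and the second follows by setting $M=n$.

We next consider several criteria at once. A criterion has a *hidden Simpson's paradox* if there are two fair profiles with the same law of $(A,S)$ whose average is unfair.

**Theorem 2 (Joint audits).** *Let $\mathcal F$ be a nonempty subset of the first seven metrics in Table 1, and let $N\ge k/\varepsilon$. The optimal number of labels is of order $\sqrt k/\varepsilon^2+k^{3/4}/\varepsilon$ if $\mathcal F$ has a hidden Simpson's paradox, and of order $\sqrt k/\varepsilon^2$ otherwise.*

*The paradox occurs exactly when $\mathcal F\setminus\{\mathrm{BS}\}$ contains at least one of TPR, FPR and F1 and is a subset of*
$$\{\mathrm{TPR,FPR,ACC}\},\qquad\{\mathrm{FPR,F1}\}\qquad\text{or}\qquad\{\mathrm{NPV,F1}\}.\tag{1}$$
*There are 18 such sets.*

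At fixed $\varepsilon$, equalized odds (TPR and FPR) therefore costs $k^{3/4}$ labels. Equal opportunity and F1 parity each cost $k^{3/4}$, but together they cost only $k^{1/2}$. A rejection by the joint audit need not reveal which of the two failed.

Some familiar criteria lie beyond every finite degree. One is parity up to a tolerance, in line with the known difficulty of tolerant testing (Valiant, 2011). Another is exact parity of the Matthews correlation coefficient,
$$\mathrm{MCC}=(st-q\pi)/\{q(s-q)\pi(s-\pi)\}^{1/2}.$$

**Theorem 3 (Criteria with nearly linear cost).** *Let $g=|\Delta_{\mathrm{MCC}}|$, or let $g=(|\Delta_{\mathcal M}|-\tau)_+$ for one of the seven metrics and $\tau\in(0,1/2)$. For every integer $r\ge2$ and every $N$, an audit requires $n\geq c_0k^{1-1/r}/\varepsilon$. Here $c_0,k_0,\varepsilon_0$ depend on $r$.*

Finally, the dependence on the label degree disappears if the auditor chooses which records to label.

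**Theorem 4 (Chosen labels).** *Assume the conditions of Theorem 1. Suppose the auditor sees $M\le k$ unlabeled records and may reveal $n\le M$ of their labels adaptively. Put $R=(k/M)^{4e-2}\varepsilon^{-4e}$. An audit exists if $n\ge CR$, and none exists if $n\le c_0R$. The upper bound uses a single round of labeling.*

## 6 Stylized example

Let $(A,D)$ be uniform in each of two clinics. In the first, $Y$ is independent of $D$ given $A$, with prevalence $3/4$ in group 0 and $1/4$ in group 1. Both groups have TPR $1/2$. In the second, $Y=D$ with probability $3/4$ regardless of $(A,D)$, so both groups have TPR $3/4$.

The clinics have identical unlabeled distributions and each satisfies equal opportunity. Pooling them equally gives TPRs of $3/5$ and $2/3$. Section S4 turns such a pair into fair and unfair populations in which any three labeled records from a stratum have the same law. Predictive parity has no such pair, because its denominators are determined by the unlabeled distribution.

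## 7 Discussion

In stratified audits, the label degree of a criterion determines how much unlabeled data can save. We note three qualifications.

First, the results are minimax over unstructured strata. Smoothness or a correct outcome model would lower the cost. Second, our constants are conservative and we report no numerical experiments. Practical use would require a sharper calibration of $T$.

Finally, the differences between criteria of equal total degree arise from labeling at random. For all seven standard criteria, Theorem 4 shows that when $M\le k$ it is rate-optimal to label quadruples of records from a common stratum. We have not determined the sharp dependence on $\varepsilon$ for chosen labels when $M>k$.

# Supplementary Material

## S1 Regularity conditions

Let $1\le d\le e$. Write $u=(s_0,s_1,q_0,q_1)$ and $\ell=(\pi_0,\pi_1,t_0,t_1)$. A profile with $S=D$ is determined linearly by $(u,\ell)$. The admissible ones form an open subset of the hyperplane $s_0+s_1=1$.

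**Condition 1** (for upper bounds). There are finitely many homogeneous polynomials $P_j$, of degree $e$ and label degree at most $d$, that vanish at fair profiles and satisfy $g\lesssim\max_j|P_j|$.

**Condition 2** (for lower bounds). On admissible profiles with $S=D$, we have $g\asymp|P|$ for a homogeneous $P(u,\ell)$ of degree $e$ and label degree $d$. Moreover:

- (A) At some fair admissible point $(u^*,\ell^*)$, we have $\nabla_\ell P\ne0$, and $P(u^*,\cdot)$ has degree $d$ and is irreducible over $\mathbb R$.
- (B) The coefficients of the monomials of degree $d$ in $\ell$, as polynomials in $u$, have no nonconstant common factor.

*Verification for Table 1.* The denominators are bounded above and away from zero, so $g\asymp|P|$. When $S=D$ we have $\mathrm{BS}=1-\mathrm{ACC}$, so Condition 2 for BS follows from that for ACC.

For (A), take $(s,q,\pi,t)=(1/2,1/4,1/5,1/10)$ in both groups. Then $P(u^*,\cdot)$ has degree $d$ and is affine in $(t_0,t_1)$. The coefficients of $t_0$ and $t_1$ are $h(\pi_0)\mathrm{Den}(\pi_1)$ and $-h(\pi_1)\mathrm{Den}(\pi_0)$. Here $h$ is a nonzero constant, except that $h(\pi)=1/2-2\pi$ for average odds. These two coefficients are coprime and are nonzero at $\ell^*$. In any factorization, one factor is free of $(t_0,t_1)$ and divides both coefficients, so it is constant.

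Condition (B) is automatic if $d=e$. In the other rows, the coefficients include nonzero constant multiples of $q_0,q_1$ (PPV), of $s_0-q_0,s_1-q_1$ (NPV), or of $s_0,s_1$ (accuracy and balanced accuracy).

## S2 Upper bound in Theorem 1

We analyze the test with untruncated Poisson subsamples. Running out of records cannot raise the level, and it lowers the power by at most $0.05$. Fix a polynomial $P$ from Condition 1, scaled so that $|P|\le1$, and put $\delta_w=P(\theta_w)$.

**Variance.** An estimated factor from a subsample of mean size $\lambda$ has mean in $[0,p_w]$ and variance at most $p_w/\lambda$. By independence, each estimated monomial has variance at most
$$p_w^e\{(p_w+1/\nu)^d(p_w+1/m)^{e-d}-p_w^e\}\le e\,\sigma(p_w).$$
The inequality follows by telescoping the product and using $\nu\le m$. Hence $\operatorname{Var}G_w\lesssim\sigma(p_w)$.

Define
$$\mu=\sum_w\frac{p_w^{2e}\delta_w^2}{\sigma(\hat p_w)},\qquad V=\sum_w\frac{\sigma(p_w)^2}{\sigma(\hat p_w)^2}.$$
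Strata are independent, and $\operatorname{Var}(G_wG_w')=2(EG_w)^2\operatorname{Var}G_w+(\operatorname{Var}G_w)^2$. Conditioning on the counts $X=(X_w)$ gives
$$E(T\mid X)=\mu,\qquad\operatorname{Var}(T\mid X)\lesssim\mu\sqrt V+V.\tag{2}$$

The polynomial $\sigma$ has nonnegative coefficients and powers between $e$ and $2e-1$. With $\rho_w=p_w/\hat p_w$, it follows that $\sigma(p_w)/\sigma(\hat p_w)\le\max(\rho_w^e,\rho_w^{2e-1})$. For every integer $j\ge1$,
$$E\rho_w^j\le j!\,E\frac{(mp_w)^j}{(X_w+1)\cdots(X_w+j)}=j!\Pr(X_w\ge j)\le j!\min(1,mp_w).$$
Thus $EV\lesssim L$. Under $H_0$ we have $\mu=0$ and $ET^2\lesssim L$. Chebyshev's inequality and a union bound over the polynomials give level $1/3$ for large $C_0$.

**Power.** Under $H_1$, one of the polynomials has $\Gamma=\sum_wp_w|\delta_w|\gtrsim\varepsilon$. Call $w$ good if $X_w\le40mp_w$. Each stratum is bad with probability at most $1/40$. By Markov's inequality, good strata carry at least half of $\Gamma$ with probability at least $0.95$.

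A good stratum has $\hat p_w\le41\max(p_w,1/m)$. Its contribution to $\mu$ is therefore at least a constant times
$$\delta_w^2\times\begin{cases}\nu p_w,&p_w\ge1/\nu,\\(\nu p_w)^d,&1/m\le p_w<1/\nu,\\ \nu^dm^{2e-d}p_w^{2e},&p_w<1/m.\end{cases}$$
One of these three classes of good strata carries at least $\Gamma/6$. Over that class, Cauchy–Schwarz gives $\sum p_w\delta_w^2\ge(\Gamma/6)^2$. For $j\ge2$, Hölder's inequality gives
$$\sum p_w^j\delta_w^2\ge\sum(p_w|\delta_w|)^j\ge(\Gamma/6)^j/k^{j-1}.$$
Consequently,
$$\mu\gtrsim\min\left\{n\varepsilon^2,\ \frac{(n\varepsilon)^d}{k^{d-1}},\ \frac{n^dM^{2e-d}\varepsilon^{2e}}{k^{2e-1}}\right\}.$$
If $n\ge C\max_iR_i$ with $C\geq1$, the minimum is at least $C\sqrt L$. Also $V\lesssim L$ with probability at least $0.95$. On these events and for large $C$, (2) gives $T>C_0\sqrt L$ with conditional probability at least $0.95$. The power is therefore at least $0.8$. ∎

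## S3 Lower bound in Theorem 1

### S3.1 Construction of matched priors

A *pair* consists of two finitely supported priors on admissible profiles, with all the profiles having the same finite support. We require that $\Pi_0$ charge only fair profiles and that $\Pi_1$ charge an unfair one. The pair *matches at $(j,i)$* if $j$ labeled and $i$ unlabeled records, drawn from one random profile, have the same law under both priors.

**Lemma S1.** *Let $\mathcal V$ be a finite-dimensional space of functions on a set $\mathcal X$, containing the constants. Let $\emptyset\neq\mathcal Z\subset\mathcal X$ and $x^\circ\in\mathcal X$. Suppose that zero is the only nonnegative member of $\mathcal V$ vanishing on $\mathcal Z$. Then there are finitely supported laws $\Pi_0$ on $\mathcal Z$ and $\Pi_1$ on $\mathcal X$ that have equal expectations on $\mathcal V$, with $\Pi_1\{x^\circ\}>0$.*

*Proof.* Let $\phi$ be a vector of basis functions. Put $\mathcal C_0=\operatorname{conv}\phi(\mathcal Z)$ and $\mathcal C=\operatorname{conv}\phi(\mathcal X)$, so that $\mathcal C_0\subset\mathcal C$. Two nonempty convex sets with disjoint relative interiors are separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). Such a hyperplane would give a nonzero, nonnegative member of $\mathcal V$ vanishing on $\mathcal Z$.

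Hence some $z\in\mathcal C_0$ lies in the relative interior of $\mathcal C$. We can then write $z=\alpha\phi(x^\circ)+(1-\alpha)z'$ with $\alpha\in(0,1)$ and $z'\in\mathcal C$. The two representations of $z$ give the laws. ∎

**Lemma S2.** *Under Condition 2, there exist:*

*(a) a pair whose profiles share the law of $(A,S)$ and which matches whenever $j<2d$;*

*(b) a pair which matches whenever $j<2d$ or $i+j<2e$.*

*Proof.* Take $S=D$ and eliminate $s_1=1-s_0$, so that $u\in\mathbb R^3$. The probability of any given $j$ labeled and $i$ unlabeled records is a polynomial of total degree at most $i+j$ and label degree at most $j$. It therefore suffices to match polynomial moments. Write $P_u=P(u,\cdot)$.

*Step 1: divisibility.* Choose a small open ball $\mathcal B$ around $\ell^*$. There is an open neighborhood $U$ of $u^*$ such that $U\times\mathcal B$ is admissible and, for each $u\in U$:

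- $P_u$ has a nonsingular zero in $\mathcal B$, by the implicit function theorem;
- $P_u$ is irreducible of degree $d$.

To see the second property, suppose it failed along a sequence $u\to u^*$. Normalize one factor to have unit coefficient norm, which keeps the other bounded. A convergent subsequence then gives a factorization of $P_{u^*}$. Neither factor loses degree in the limit, because $\deg P_{u^*}=d$. This contradicts (A).

We claim that for $u\in U$ and $f\in\mathbb R[\ell]$,
$$f\ge0\text{ on }\mathcal B\ \text{ and }\ f=0\text{ on }\mathcal B\cap\{P_u=0\}\quad\Longrightarrow\quad P_u^2\mid f.\tag{3}$$
The nonsingular zeros of $P_u$ in $\mathcal B$ form a nonempty three-dimensional manifold. The common zeros of two coprime polynomials in $\mathbb R^4$ have dimension at most two. Hence $f=P_uf_1$. Since $P_u$ changes sign across the manifold and $f\geq0$, the polynomial $f_1$ also vanishes on it. Thus $P_u\mid f_1$, proving (3).

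In particular, such an $f$ is zero if its degree is below $2d$. Apply Lemma S1 on $\{u^*\}\times\mathcal B$, with $\mathcal Z=\{P=0\}$ and any unfair $x^\circ$, to obtain (a).

*Step 2: choice of unlabeled laws.* Let $\mathcal H$ be spanned by the monomials in $(u,\ell)$ of total degree below $2e$ and label degree at least $2d$. Let $\mathcal H_u$ be the subspace of those $h\in\mathcal H$ for which $h(u,\cdot)$ is a multiple of $P_u^2$ plus a polynomial of degree below $2d$. We show that $\bigcap_{u\in U}\mathcal H_u=\{0\}$.

Suppose $h\ne0$ lies in the intersection. Let $h^{\rm top}$ and $P^{\rm top}$ be the parts of $h$ and $P$ of highest label degree. By the definition of $\mathcal H$,
$$\deg_uh^{\rm top}<2e-2d.$$
Comparing leading forms shows that $P^{\rm top}(u,\cdot)^2$ divides $h^{\rm top}(u,\cdot)$ for generic $u\in U$. This divisibility is the solvability of a linear system whose entries are polynomials in $u$. Ranks at a generic $u$ equal ranks over the field $\mathbb R(u)$, so the divisibility holds in $\mathbb R(u)[\ell]$.

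By (B), the coefficients of $P^{\rm top}$ remain coprime after eliminating $s_1$, since a common factor would homogenize to a common factor. At least one of them retains degree $e-d$, since otherwise $s_0+s_1$ would divide them all. Gauss's lemma now gives $(P^{\rm top})^2\mid h^{\rm top}$ in $\mathbb R[u,\ell]$. Hence $\deg_uh^{\rm top}\ge2e-2d$, a contradiction.

As $\mathcal H$ is finite-dimensional, some finite nonempty $U_0\subset U$ already satisfies $\bigcap_{u\in U_0}\mathcal H_u=\{0\}$.

*Step 3: duality.* Take $\mathcal X=U_0\times\mathcal B$ and $\mathcal Z=\mathcal X\cap\{P=0\}$. Let $\mathcal V$ consist of the restrictions of $h+f$, where $h\in\mathcal H$ and $f$ is any polynomial of label degree below $2d$. This space is finite-dimensional because $U_0$ is finite, and it contains all the moments needed for (b).

Suppose $h+f$ is nonnegative and vanishes on $\mathcal Z$. By (3), $h\in\mathcal H_u$ for all $u\in U_0$, so $h=0$. Then (3) gives $f=0$ on $\mathcal X$. Lemma S1 proves (b). ∎

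### S3.2 From matched priors to lower bounds

**Lemma S3.** *(a) Suppose a pair shares the law of $(A,S)$ and matches whenever $j<r$. Then no audit exists for $n\le c_0k^{1-1/r}/\varepsilon$, whatever $N$ is.*

*(b) Suppose a pair matches whenever $j<2d$ or $i+j<2e$. Then, for a constant $K$, no audit exists if $10KM\varepsilon\le k$ and $n\le c_0R_3$.*

*Proof.* Choose $\kappa>0$ with $\Pi_1(g\ge\kappa)\ge\kappa$, and choose $\theta^*$ in the support of $\Pi_0$. Put $K=12/\kappa^2$ and $p^-=K\varepsilon/k$. Define
$$(p^+,h)=(p^-,1/2)\ \text{ in (a)},\qquad(p^+,h)=\Big(\frac1{10M},\frac L{2k}\Big)\ \text{ in (b)}.$$

Under hypothesis $z\in\{0,1\}$, give stratum 1 weight $1$ and profile $\theta^*$. Independently, each other stratum has weight $p^+$ and profile $\theta^*$ with probability $h$. Otherwise it has weight $p^-$ and a profile drawn from $\Pi_z$. Normalize by the total weight $Z\ge1$.

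For $z=0$, $H_0$ always holds. For $z=1$, small $\varepsilon_0$ and large $k_0$, each of the following has probability at least $0.95$:

- $Z\le3$, by Markov's inequality;
- at least $\kappa k/4$ strata of weight $p^-$ have gap at least $\kappa$.

On their intersection, the mean gap is at least $\kappa^2K\varepsilon/12=\varepsilon$.

Draw $\mathrm{Poisson}(10nZ)$ labeled and $\mathrm{Poisson}(10NZ)$ unlabeled records. Each sample falls short of its required size with probability below $0.007$. An audit would therefore distinguish the two mixtures with total error below $0.8$. It remains to show that their total variation distance is below $0.2$. In (a), the unlabeled law is fixed and can be simulated, so we may take $N=0$.

The strata now give independent observations. Let $Q_z$ be the law of the two sequences of records from one random stratum. Put
$$x=10np^+,\qquad y=10Np^+,\qquad\rho=p^-/p^+,$$
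all of which are at most one. Choose $K_1$ so that $\theta\le K_1\theta^*$ for every profile in the pair.

Consider an outcome $o$ with $j$ labeled and $i$ unlabeled records, and let $\theta^*(o)$ be its product probability. Then
$$Q_0(o)\ge\frac h8\,\frac{x^jy^i}{j!\,i!}\,\theta^*(o),\qquad|Q_1(o)-Q_0(o)|\le(K_1\rho)^{i+j}\frac{x^jy^i}{j!\,i!}\,\theta^*(o).\tag{4}$$
The difference is zero where the pair matches. Hence
$$\chi^2(Q_1\|Q_0)\le\frac8h\sum_{\text{unmatched }(j,i)}(K_1\rho)^{2(i+j)}\frac{x^jy^i}{j!\,i!}.$$
In (a), this gives $k\chi^2\lesssim k(n\varepsilon/k)^r$. In (b), it gives
$$k\chi^2\lesssim kh^{-1}\rho^{4e}x^{2d}\lesssim(n/R_3)^{2d}.$$
Both are small when $c_0$ is small. The divergence between the full mixtures is $(1+\chi^2)^{k-1}-1$, which completes the proof. ∎

### S3.3 Completion of the proof

Lemmas S2 and S3 give the bound $R_2$, and the bound $R_3$ when $10KM\varepsilon\le k$. In the remaining case, $R_3\lesssim R_2$.

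For $R_1$, take uniform masses and let the null profile be $(u^*,\ell^*)$ in every stratum. Under the alternative, move $\ell^*$ by $K_2\varepsilon\xi_w\nabla_\ell P(u^*,\ell^*)$ in stratum $w$, where the $\xi_w$ are independent random signs. For large $K_2$ and small $\varepsilon_0$, every profile is admissible and has gap at least $\varepsilon$. The unlabeled law is unchanged.

A labeled record has likelihood ratio $1+\varepsilon\xi_W\psi(A,D,Y)$ for a bounded, centered $\psi$. With $\xi'$ an independent copy of $\xi$,
$$1+\chi^2=E\Big(1+\frac{\varepsilon^2E\psi^2}{k}\sum_w\xi_w\xi_w'\Big)^n\le\exp(Cn^2\varepsilon^4/k).\tag{5}$$
Thus no audit exists for $n\le c_0R_1$. ∎

## S4 Proof of Theorem 2

Every $\mathcal F$ satisfies Condition 1 with degrees $(2,2)$. The lower bound $\sqrt k/\varepsilon^2$ also always holds: apply (5) at the uniform profile with $S=D$, perturbing $t_0$, which moves all seven metrics linearly.

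**Sets without the paradox.** Let $x_a=(\mathrm{TP,FP,FN,TN})$ be the joint probabilities of group $a$ and the four confusion cells. Each metric other than BS is a strictly monotone function of a ratio of two linear forms:

| TPR | FPR | PPV | NPV | F1 | ACC |
|---|---|---|---|---|---|
| TP : FN | FP : TN | TP : FP | TN : FN | TP : (FP+FN) | (TP+TN) : (FP+FN) |

Call two metrics *linked* if they share a form. Suppose $\mathcal F$ contains a linked pair. At a fair profile, the pair's three forms all vanish on $x_0-\lambda x_1$ for a single $\lambda>0$. This vector is therefore a multiple of a fixed vector $o$. For the pair F1 and ACC, $o=(0,1,-1,0)$. For every other linked pair, $o$ is a coordinate vector.

In every column of the table, at least one form vanishes at $o$, and so satisfies $f(x_0)=\lambda f(x_1)$. If that metric belongs to $\mathcal F$, parity forces the same identity for its other form. In addition, one of the label-free forms $q$, $s-q$ and $s$ vanishes at $o$. Call it $v$.

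It follows that, as $f$ ranges over the forms of $\mathcal F$, the polynomials
$$f(x_0)v(x_1)-f(x_1)v(x_0)$$
vanish at fair profiles. They have degree two and label degree at most one. They also bound the gaps, because on admissible profiles each metric is a Lipschitz function of its two ratios $f/v$. Adding the polynomial for BS if needed, we obtain Condition 1 with degrees $(1,2)$.

The same condition holds directly if $\mathcal F$ contains none of TPR, FPR and F1. In both cases, Section S2 gives the rate $\sqrt k/\varepsilon^2$. There is no paradox, since the polynomials are affine once the law of $(A,S)$ is fixed.

**The remaining sets.** These contain one of TPR, FPR and F1, and no linked pair. If F1 is present, it excludes TPR, PPV and ACC, and at most one of FPR and NPV can occur. Otherwise TPR or FPR is present, which excludes PPV and NPV. This gives the list (1). There are nine such sets without BS, and hence 18 in all.

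We construct a paradox for each set in (1). Take $\Pr(A=0)=1/2$ and write
$$\alpha_a=\Pr(Y=1\mid D=1,A=a),\quad\beta_a=\Pr(Y=1\mid D=0,A=a),\quad\omega_a=(s_a-q_a)/q_a.$$
F1 is a strictly increasing function of $\alpha/(1+\omega\beta)$. When $\omega=1$, TPR, FPR and ACC are strictly increasing functions of $\alpha/\beta$, $(1-\alpha)/(1-\beta)$ and $\alpha-\beta$, respectively. Fix a small $\gamma>0$ and define fair profiles $\theta_\pm$ as follows.

1. *TPR, FPR and ACC.* Let $\omega_a=1$. In $\theta_+$, take $\alpha_a=\beta_a=1/2+(-1)^a\gamma$. In $\theta_-$, give both groups $(\alpha,\beta)=(1/2+\gamma,1/2-\gamma)$. The average has $(1/2+\gamma,1/2)$ and $(1/2,1/2-\gamma)$, and violates both TPR and FPR parity.

2. *FPR and F1.* Let $\omega_a=1$. In $\theta_+$, give the groups $(3/4+\gamma,1/2+2\gamma)$ and $(3/4,1/2)$. In $\theta_-$, give both $(3/4+\gamma,1/2)$. The average has $\alpha_a=(1+\beta_a+\gamma)/2$ with $\beta_0\ne\beta_1$, and violates both parities.

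3. *NPV and F1.* Let $\omega_a=1+a\gamma$. In $\theta_\pm$, take $\beta_a=1/2\pm\gamma$ and $\alpha_a=(1/3\pm\gamma)(1+\omega_a\beta_a)$. The average has $\alpha_a/(1+\omega_a\beta_a)=1/3+\gamma^2\omega_a/(1+\omega_a/2)$, and violates F1 parity.

To impose BS parity as well, let $S=0$ when $D=0$. When $D=1$, let $S$ equal $c$ or $1$ with equal probability. The Brier disparities of $\theta_\pm$ are then $O(\gamma)$. In group 0, raise $\Pr(Y=1\mid S=1)$ by $\zeta$ and lower $\Pr(Y=1\mid S=c)$ by $\zeta$. This preserves the confusion matrix and the unlabeled law, and changes $\mathrm{BS}_0$ by $-\zeta(1-c)/2$. A choice $\zeta=O(\gamma)$ for each profile removes its Brier disparity. All the profiles are admissible for small $\gamma$.

Finally, put $\theta(z)=(\theta_++\theta_-)/2+z(\theta_+-\theta_-)/2$. Choose $z_0>1$ so that $\theta(\pm z_0)$ are admissible with the same support. Under $\Pi_0$, let $z=\pm1$ with equal probability. Under $\Pi_1$, let $z=\pm z_0$ with probability $1/(2z_0^2)$ each, and $z=0$ otherwise. The first three moments agree and $\theta(0)$ is unfair. Lemma S3(a) with $r=4$ gives the bound $k^{3/4}/\varepsilon$. ∎

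## S5 Proof of Theorem 3

Fix $S=D$, $s_a=1/2$ and $q_a=1/4$. Let $\mathcal V$ be the polynomials in $\ell$ of degree below $r$. It suffices to find a set $\mathcal Z$ of fair profiles and an unfair profile $x^\circ$ such that every polynomial vanishing on $\mathcal Z$ also vanishes at $x^\circ$. Lemma S1 on $\mathcal Z\cup\{x^\circ\}$ and Lemma S3(a) then apply.

For tolerance $\tau$, the fair profiles contain an open set, so only the zero polynomial vanishes on them. The profile with $\pi_a=1/4$, $t_0=3/16$ and $t_1=1/16$ is admissible. All seven of its disparities have magnitude $1/2>\tau$.

For MCC, consider the ellipse
$$\pi=(1+\sin z)/4,\qquad t=\pi/2+(\cos z)/16,$$
on which $\mathrm{MCC}=\frac12\operatorname{sign}(\cos z)$ at admissible points. Hold group 0 at $z=0$ and move group 1 along the ellipse. A short arc around $z=0$ is admissible and fair, while the point with $\cos z=-1$ is admissible and unfair. By analyticity, a polynomial vanishing on the arc vanishes on the whole ellipse. ∎

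## S6 Proof of Theorem 4

**Upper bound.** Form $2e$ Poisson subsamples of mean size $m=M/(100e)$. Let $J_w$ be the smallest of their counts in stratum $w$. Form $J_w$ disjoint tuples in that stratum, each with one record from every subsample. Label each tuple independently with probability $n/M$. The expected number of labels is at most $n/50$. If the records or labels run out, which has probability at most $0.04$, do not reject.

For each polynomial in Condition 1, assign distinct records of a tuple to the $2e$ factors of every monomial of $P^2$. This gives a bounded unbiased estimate of $\delta_w^2$. Let $T$ be the sum of these estimates over the labeled tuples.

Put $y_w=mp_w$. Then $EJ_w\gtrsim\min(y_w,y_w^{2e})$. For $y_w\le1$, this follows from $\Pr(J_w\ge1)=\{1-\exp(-y_w)\}^{2e}$. For $y_w>1$, split each count into $\lfloor y_w\rfloor$ independent Poisson parts and use superadditivity of the minimum. The Efron–Stein inequality gives $\operatorname{Var}J_w\le2e\,y_w$.

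Conditioning on the counts now yields
$$\operatorname{Var}T\lesssim(n/M)m+(n/M)^2m\lesssim n.$$
Under $H_0$, $ET=0$. Under $H_1$, the inequalities of Section S2 give, for one of the polynomials,
$$ET\gtrsim\frac nM\min\Big\{M\varepsilon^2,\frac{(M\varepsilon)^{2e}}{k^{2e-1}}\Big\}=\frac n{\sqrt R}.$$
Rejecting when $T$ exceeds a large multiple of $\sqrt n$ is therefore an audit for $n\ge CR$.

**Lower bound.** Use the pair of Lemma S2(b) and the construction of Lemma S3(b), with a $\mathrm{Poisson}(10MZ)$ pool whose labels are hidden. Here $h=M/(2k)$ and $\rho=10KM\varepsilon/k$, so $K_1\rho\le1$ for small $\varepsilon_0$.

The unlabeled pool has the same law under both hypotheses, because the pair matches at $j=0$. Given the pool, the label vectors of different strata are independent. In a stratum with fewer than $2e$ records, the two conditional laws agree. In any other stratum, (4) shows that their likelihood ratio differs from one by at most
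$$8(K_1\rho)^{2e}/h\lesssim R^{-1/2}.$$
Their Kullback–Leibler divergence is thus $O(1/R)$.

Reveal all the labels in a stratum when the auditor first queries it. At most $n$ strata are opened, so the chain rule bounds the divergence between the transcripts by $O(n/R)$. Pinsker's inequality then rules out an audit when $n\le c_0R$. ∎
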